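# Convergence Rates for Deep Analytic Translation Networks with Random Nodes, without Marcinkiewicz–Zygmund Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regularized regression with a deep network whose last hidden layer has $N$ random nodes and in which only the output coefficients are fitted. The inputs lie on a compact analytic manifold of dimension $q$ in the unit sphere, for example on the whole sphere. Suppose that the activation is real analytic and that it, or one of its derivatives, is meromorphic with a pole. Examples are tanh, the logistic function, softplus and SiLU. If the inner layers are fixed and form an analytic embedding, then with confidence $1-2e^{-cN}$ the network approximates every Hölder class $C^s$, $s>0$, with the optimal order $N^{-s/q}$. There is no logarithmic loss, and the nodes may have any density. With an exponentially small regularization parameter, the truncated estimator attains the rate $m^{-2s/(2s+q)}$ from $m$ samples, for every marginal distribution. For Gaussian initialization of fixed depth, with inner widths between a constant and $W\le\exp(N^{1/(4q)})$ and an activation whose derivative is also bounded in a strip, we obtain the order $(N^{-1/q}\sqrt{\log W})^s$. Its constants do not depend on the ambient dimension. GELU, erf and sine are covered with further logarithmic factors.

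**Keywords:** regularized regression; deep translation network; random features; Marcinkiewicz–Zygmund inequality; propagation of smallness; convergence rate

**MSC:** 41A25; 41A30; 62G08

## 1. Introduction

A neural network with frozen hidden weights is a kernel machine, and training it amounts to solving one linear system. Two questions decide how useful this is: how many nodes are needed, and how carefully they must be placed. In this paper we answer them for analytic activations.

Let $X$ be a compact subset of the unit sphere $S^{d-1}\subset\mathbb R^d$. Let $z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. For a Hilbert space $H$ of functions on $X$, the regularized estimator is

$$f_{z,\lambda}=\arg\min_{f\in H}\Big(\frac1m\sum_{i=1}^m(y_i-f(x_i))^2+\frac\lambda2\|f\|_H^2\Big).\tag{1}$$

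Its error is measured by $\|f-f_\rho\|^2_{L^2(\rho_X)}=\mathcal E(f)-\mathcal E(f_\rho)$, where $\mathcal E(f)=\int(y-f(x))^2d\rho$ (see [2]).

A zonal translation network is the span of $\phi(w_1\cdot x),\dots,\phi(w_N\cdot x)$ with nodes $w_i\in S^{d-1}$. Mhaskar, Narcowich and Ward [3,4] analyzed such networks by means of positive quadrature rules and Marcinkiewicz–Zygmund (MZ) inequalities

$$\sum_i\mu_i|P(w_i)|^2\sim\int_{S^{d-1}}|P|^2d\sigma,\qquad \deg P\le n.$$

Ran, Sheng and Wang [1] made these properties their standing assumption, called the MZ inequality setting, and bounded the error of (1) in terms of a $K$-functional. In Section 3.4 of [1] they raise two problems. The first is to replace the nodes by random samples. The second is to carry the kernel approach over to deep translation networks.

For one hidden layer much is known. Mhaskar [5] obtained the optimal order for analytic activations with specially chosen nodes. Bach [6] and Rudi and Rosasco [7] treated random nodes by concentration of the empirical kernel. For $\mathrm{ReLU}^k$ on a $q$-dimensional domain, Liu, Mao and Xu [8] proved the order $N^{-s/q}$ for well distributed nodes and $s\le(q+2k+1)/2$; with random nodes, $N$ becomes $N/\log N$. Li, Mao and Xu [9] treat analytic activations on the sphere through positive quadrature. Fu and Wang [10] treat shallow sigmoidal networks, and for random nodes they use a density bounded from below and concentration of a Gram matrix. These arguments for random nodes rest on stable sampling, which costs a logarithm because random points leave holes.

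Less is known for deep networks. Daniely, Frostig and Singer [11] showed that a width of order $\varepsilon^{-4}$, up to logarithms, gives accuracy $\varepsilon$ on a ball of the infinite-width kernel space. Bietti and Bach [12] determined the spectrum of the infinite-width ReLU kernels. Zhou et al. [13] transferred the minimax rates of the limiting tangent kernel to smooth deep networks of polynomially large width.

The contributions of the present paper are threefold.

1. For the analytic activations considered here, no MZ inequality is needed. For the activations with a pole, and for the zonal activations of Theorem 3.3, random nodes from any density give the optimal order without a logarithm. One draw serves all targets and all degrees of smoothness.
2. The same holds on top of any fixed inner layers that form an analytic embedding. It leads to the minimax learning rate with $N\sim m^{q/(2s+q)}$ nodes.
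3. Our estimates are uniform in the number of inner neurons. They therefore apply to Gaussian initialization with growing widths, at a logarithmic cost and with constants independent of $d$.

The proof is by duality. A measure that nearly annihilates the sampled neurons nearly annihilates most neurons, by the $\varepsilon$-net theorem [14]. By propagation of smallness (see e.g. [16]), it then nearly annihilates a whole complex family of neurons. A contour integral in the bias around a pole turns these neurons into exponentials. Random samples were combined with polynomial inequalities in [15], for reduced bases. The poles of tanh were used in [17], to identify a network from its output.

In Section 2 we define the networks and the condition on the inner layers. Section 3 states the main results. Section 4 contains lemmas, and Section 5 contains the proofs.

The letters $C,c,\theta$ denote positive constants that may change from line to line. We write $A\sim B$ if $cB\le A\le CB$. For a measure $\nu$ we put $\nu(f)=\int f\,d\nu$, and $\|\nu\|$ is its total variation.

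## 2. Some Properties of Deep Translation Networks

Let $\mathcal M\subset\mathbb R^{d_0}$ be a compact connected real analytic submanifold without boundary, of dimension $q\ge1$. The input set is $X=\iota(\mathcal M)$, where $\iota:\mathcal M\to S^{d-1}$ is a real analytic embedding. We identify $X$ with $\mathcal M$. The setting of [1] is $\mathcal M=S^{d-1}$, $\iota=\mathrm{id}$, $q=d-1$.

For $0<r\le r_0$ put

$$U_r=\{\zeta\in\mathbb C^{d_0}:\operatorname{dist}(\zeta,\mathcal M)<r\},\qquad\|G\|_r=\sup_{U_r}|G|.$$

Here $r_0\le1/4$ is fixed and is at most half the reach of $\mathcal M$. Any two points of $U_r$ are then joined in $U_r$ by a path of length at most $C$ times their distance, with $C$ independent of $r$. The Hölder space $C^s(\mathcal M)$ consists of the restrictions of functions in $C^s(\mathbb R^{d_0})$, with the quotient norm.

### 2.1. The Networks and the Reproducing Property

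The activation $\phi:\mathbb R\to\mathbb R$ is real analytic. We consider two types.

**(A)** For some $\kappa\ge0$, the derivative $\phi^{(\kappa)}$ extends to a meromorphic function on $\mathbb C$ with at least one pole.

**(B)** For each $a>0$ there is $c>0$ such that $\max_{|t|\le a}|\phi^{(j)}(t)|\ge c^{j+1}$ for all $j\ge0$.

Type (A) contains tanh, arctan, the logistic function, softplus and SiLU. Type (B) contains sine, the Gaussian, erf and GELU. For the last three, $\phi^{(j)}$ with $j\ge2$ is a fixed Gaussian times a polynomial of degree $j+O(1)$ whose leading coefficient is at least $c^{j+1}$ in modulus. So (B) follows from Chebyshev's extremal property.

A deep translation network with $L$ inner layers is given by

$$F_0=\iota,\qquad F_k=N_k^{-1/2}\big(\phi(w_{k,i}\cdot F_{k-1}+b_{k,i})\big)_{i=1}^{N_k},\quad 1\le k\le L.\tag{2}$$

More generally, let $F:\mathcal M\to\mathbb R^{N'}$ be any continuous inner map. The choice $F=F_L$ gives (2), and $F=\iota$ gives a shallow network. A node $\omega=(w,b)\in\mathbb R^{N'+1}$ defines the neuron

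$$\psi_\omega=\phi(w\cdot F+b).$$

For nodes $\omega_1,\dots,\omega_N$ let $H_N=\operatorname{span}\{\psi_{\omega_i}\}$, with

$$\|f\|_{H_N}^2=\min\Big\{\frac1N\sum_ic_i^2:\ f=\frac1N\sum_ic_i\psi_{\omega_i}\Big\}.$$

As in [1], this is a reproducing kernel Hilbert space. Its kernel is $N^{-1}\sum_i\psi_{\omega_i}(x)\psi_{\omega_i}(x')$, and no condition on the nodes is needed for this. Note that

$$\Big\|\sum_ia_i\psi_{\omega_i}\Big\|_{H_N}\le\sqrt N\sum_i|a_i|.\tag{3}$$

### 2.2. The Analytic Embedding Setting

The following condition takes the place of the MZ inequality setting. It concerns only the inner map.

**Definition 2.1.** Let $K\ge1$ and $0<r\le r_0$. A map $F:\mathcal M\to\mathbb R^{N'}$ forms an *analytic embedding setting* AES$(K,r)$ if it extends holomorphically to $U_r$ and, in Euclidean norms,

$$|\partial^\alpha F|\le K\ \text{ on }U_r\quad(|\alpha|\le2),\qquad |F(x)-F(x')|\ge K^{-1}|x-x'|\quad(x,x'\in\mathcal M).$$

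**Proposition 2.1.** *Every real analytic embedding of $\mathcal M$ forms an AES$(K,r)$ for some $K$ and $r$. If $\phi'$ has no real zero and all $N_k\ge2q+1$, then $F_L$ is such an embedding for almost all weights and biases.*

For Gaussian weights the constants can be controlled uniformly in the widths.

**Proposition 2.2.** *Let $\phi$ be nonconstant and holomorphic in a strip about $\mathbb R$, with $\phi'$ bounded there. Let $\iota$ form an AES$(K_0,r_1)$, and let all entries of the $w_{k,i}$ and all $b_{k,i}$ be independent standard Gaussians. For $\delta\in(0,1)$ there are $W_0\ge3$, $K$ and $c$, depending only on $\mathcal M,\phi,K_0,r_1,L,\delta$, with the following property. If $W_0\le N_k\le W$ for all $k$, then with confidence $1-\delta$ the map $F_L$ forms an AES$(K,c/\sqrt{\log W})$.*

All the activations named above satisfy the strip condition. No relation between the widths of different layers is required. Both propositions are proved in Section 5.

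## 3. Convergence Rate of the Regularized Regression

### 3.1. Learning Framework and Error Decomposition

We use (1) with $H=H_N$. Let $\pi_M$ denote truncation to $[-M,M]$. The approximation error is described by the $K$-functional

$$D_N(f)=\inf_{g\in H_N}\Big(\|f-g\|_{C(\mathcal M)}+e^{-N^{1/q}}\|g\|_{H_N}\Big).$$

Lemma 4.7 below shows that, for all nodes, all $\rho$ with continuous $f_\rho$, and $0<\lambda\le e^{-2N^{1/q}}$,

$$E_z\|\pi_Mf_{z,\lambda}-f_\rho\|^2_{L^2(\rho_X)}\le D_N(f_\rho)^2+\frac{8M^2N}{m+1}.\tag{4}$$

The problem is thus to estimate $D_N$.

### 3.2. The Approximation Error

On a sphere, $E_k(f)_p$ denotes the error of best $L^p$ approximation by spherical polynomials of degree at most $k$. The surface measure is normalized.

**Theorem 3.1.** *Let $F$ form an AES$(K,r)$, and let $\omega_1,\dots,\omega_N$ be independent standard Gaussian vectors in $\mathbb R^{N'+1}$. Put*

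$$n=rN^{1/q}\ \text{ if }\phi\text{ is of type (A)},\qquad n=\frac{rN^{1/q}}{\log N\,\log(4N')}\ \text{ if }\phi\text{ is of type (B)}.$$

*There are $c>0$ and $N_*$, depending only on $\mathcal M,\phi,K$, with the following property. If $N\ge N_*$ and $rn\ge\log^2N$, then with confidence $1-2e^{-cN}$ the statements below hold simultaneously.*

*(a) For every bounded holomorphic $G$ on $U_r$ that is real on $\mathcal M$,*
$$D_N(G)\le e^{-crn}\|G\|_r.$$

*(b) For every $s>0$ and $f\in C^s(\mathcal M)$, with $C_s$ depending only on $s,\mathcal M,\phi,K$,*
$$D_N(f)\le C_s\,n^{-s}\|f\|_{C^s}.$$

*(c) If $\mathcal M=S^q$, then for every $1\le p\le\infty$ and $f\in L^p(S^q)$,*
$$\operatorname{dist}_{L^p}(f,H_N)\le E_{cn}(f)_p+e^{-crn}\|f\|_p.$$

When the inner layers are fixed, the law of the nodes is almost arbitrary. We call a law *nonsingular* if its absolutely continuous part is nonzero. We call a continuous map $F$ *piecewise analytic* if $\mathcal M$ is a finite union of Borel sets, on each of which $F$ agrees with a map that is real analytic on all of $\mathcal M$. Every ReLU network gives such a map.

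**Theorem 3.2.** *Fix $F$, and draw the nodes independently from a fixed nonsingular law on $\mathbb R^{N'+1}$. Put $n=N^{1/q}$ for type (A) and $n=N^{1/q}/\log N$ for type (B). For $N\ge N_*$, the following hold with confidence $1-2e^{-cN}$. The constants may now depend on $F$, on the law and on $r$.*

*(i) If $F$ is a real analytic embedding and $r\le r_0$ is fixed, then (a), (b) and (c) hold.*

*(ii) If $F$ is piecewise analytic, not necessarily injective, then for all $s>0$ and $g\in C^s(\mathbb R^{N'})$,*
$$D_N(g\circ F)\le C_s\,n^{-s}\|g\|_{C^s}.$$

The next result concerns the networks of [1] themselves, which have nodes on the sphere and no bias. Write $\phi=\sum_la_lZ_l$, where $Z_l(x\cdot x')$ is the reproducing kernel of the spherical harmonics of degree $l$.

**Theorem 3.3.** *Let $d\ge2$, $\gamma\ge0$ and $\beta(l)=(l+1)\log^\gamma(l+2)$. Let $\phi\in C[-1,1]$ satisfy, for some $C_1$,*

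$$e^{-C_1\beta(l)}\le|a_l|\le C_1e^{-\beta(l)/C_1},\qquad l\ge0.$$

*Let $w_1,\dots,w_N$ be drawn independently from a nonsingular law on $S^{d-1}$, and put $n=N^{1/(d-1)}$. For $N\ge N_*$, with confidence $1-2e^{-cN}$,*

$$\operatorname{dist}_{L^p}\big(f,\operatorname{span}\{\phi(w_i\cdot x)\}\big)\le E_{cn}(f)_p+e^{-cn}\|f\|_p$$

*for all $1\le p\le\infty$ and $f\in L^p(S^{d-1})$. The constants depend on $d$, $\phi$ and the law.*

Examples are $\phi(t)=1/(2-t)$ with $\gamma=0$ and $\phi(t)=e^t$ with $\gamma=1$.

### 3.3. The Convergence Rate

**Theorem 3.4.** *Let $\phi$ be of type (A), let $0<\lambda\le e^{-2N^{1/q}}$, and let $\rho_X$ be arbitrary. Write $R=E_z\|\pi_Mf_{z,\lambda}-f_\rho\|^2_{L^2(\rho_X)}$. The following hold for large $m$ and $N$.*

*(i) Let $F$ be a fixed real analytic embedding, and let the nodes have a fixed nonsingular law. If $f_\rho\in C^s(\mathcal M)$ and $N\sim m^{q/(2s+q)}$, then with confidence $1-2e^{-cN}$ over the nodes,*
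$$R=O\big(m^{-2s/(2s+q)}\big).$$
*If $f_\rho$ is real analytic, then $N=\lceil C\log^qm\rceil$, with $C$ large enough, gives $R=O(m^{-1}\log^qm)$ with the same confidence.*

*(ii) Assume the hypotheses of Proposition 2.2. Let $F=F_L$, let the nodes be standard Gaussian, and let $W\le\exp(N^{1/(4q)})$. With confidence $1-\delta-2e^{-cN}$ over the network, for all $s>0$ and $f_\rho\in C^s(\mathcal M)$,*
$$D_N(f_\rho)\le C_s\Big(\frac{\sqrt{\log W}}{N^{1/q}}\Big)^{s}\|f_\rho\|_{C^s},\qquad R\le D_N(f_\rho)^2+\frac{8M^2N}{m}.$$
*The constants are independent of $d$ and of the widths. In particular, if all layers have the same width $N\sim m^{q/(2s+q)}(\log m)^{sq/(2s+q)}$, then*
$$R=O\big(m^{-2s/(2s+q)}(\log m)^{sq/(2s+q)}\big).$$

Theorems 3.1–3.4 are proved in Section 5.

### 3.4. Conclusion and Discussion

(1) The order $N^{-s/q}$ is that of the Kolmogorov width of the unit ball of $C^s$ (see [21]). So for type (A) and a fixed inner embedding, the random space $H_N$ is as good as any space of dimension $N$, up to a constant. The rate $m^{-2s/(2s+q)}$ is the minimax rate [22].

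(2) The nodes in Theorem 3.3 may all lie in an arbitrarily small cap. They then support no positive quadrature rule even of degree one. For these activations the MZ inequality setting is therefore not necessary for optimal approximation.

(3) The exponents depend on $q$, as they must. The constants in Theorem 3.4(ii) do not depend on $d$, and the network is drawn without knowledge of $\mathcal M$ or $\iota$.

(4) Exponentially large coefficients cannot be avoided. Let $\mathcal M=S^q$, let $F$ be fixed and analytic, and let the nodes be bounded. Then $\|g\|_r\le C\|g\|_{H_N}$ for some $r$, so the component of $g$ of degree $l$ is $O(e^{-cl}\|g\|_{H_N})$. To approximate a normalized harmonic of degree $l$ within $1/2$, one needs $\|g\|_{H_N}\ge ce^{cl}$. Our results concern exact arithmetic and make no claim of numerical stability.

(5) We do not know whether the logarithmic factors for growing inner widths, or for type (B), can be removed. The theorems do not cover a last layer with a non-analytic activation such as ReLU.

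## 4. Some Lemmas

Given nodes $\omega_1,\dots,\omega_N$, call a real measure $\nu$ on $\mathcal M$ an *$\varepsilon$-annihilator* if $\|\nu\|\le1$ and $|\nu(\psi_{\omega_i})|\le\varepsilon$ for all $i$. The first two lemmas hold for any measurable family of continuous functions $\psi_\omega$.

**Lemma 4.1.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. Let $\omega,\omega_1,\dots,\omega_N$ be independent and identically distributed, and let $B$ be a measurable set of nodes. Let $V$ be a space of bounded Borel functions with $1\le\dim V\le c_\eta N$. Suppose that there are $v_\omega\in V$, measurable in $\omega$, with $\sup|\psi_\omega-v_\omega|\le\varepsilon$ for $\omega\in B$. Then with confidence $1-2e^{-\eta N/4}$, every $\varepsilon$-annihilator $\nu$ satisfies*

$$P_\omega\big(\omega\in B,\ |\nu(\psi_\omega)|>3\varepsilon\big)\le2\eta.\tag{5}$$

**Proof.** Consider the sets $\{\omega\in B:\Lambda(v_\omega)>2\varepsilon\}$ with $\Lambda\in V^*$. They are preimages of half-spaces, so they form a class of VC dimension at most $v=\dim V+1$. By the $\varepsilon$-net theorem [14], for $N\ge\max(v,8/\eta)$ the probability that the sample misses some set of the class of probability greater than $\eta$ is at most $2(2eN/v)^v2^{-\eta N/2}$. For small $c_\eta$ the condition on $N$ holds, and this bound is at most $2e^{-\eta N/4}$.

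If $\nu$ is an $\varepsilon$-annihilator, the two sets defined by $\Lambda=\pm\nu$ contain no sample point. Each of them therefore has probability at most $\eta$. On the rest of $B$ we have $|\nu(\psi_\omega)|\le3\varepsilon$. ∎

**Lemma 4.2.** *Let $G\in C(\mathcal M)$ be real, and suppose that $|\nu(G)|\le\Delta$ for every $\varepsilon$-annihilator $\nu$. Then there are coefficients with*

$$\Big\|G-\sum_ia_i\psi_{\omega_i}\Big\|_{C(\mathcal M)}\le\Delta,\qquad\sum_i|a_i|\le\Delta/\varepsilon.$$

*In particular, $D_N(G)\le2\Delta$ if $\varepsilon\ge2^{-N^{1/q}}$ and $N$ is large.*

**Proof.** Let $S$ be the sum of the unit ball of $C(\mathcal M)$ and the absolutely convex hull of the functions $\varepsilon^{-1}\psi_{\omega_i}$. This set is closed, convex and symmetric, and its polar consists of $\varepsilon$-annihilators. The bipolar theorem gives $G\in\Delta S$. The last statement follows from (3). ∎

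The next lemma is a standard form of the two-constants theorem.

**Lemma 4.3.** *For $1\le i\le l$ let $\Omega_i\subset\mathbb C$ be a domain, $I_i\subset\Omega_i$ a compact real interval and $\Gamma_i\subset\Omega_i$ a compact set. For each $\tau\in(0,1/2]$ there is $\theta>0$ with the following property. Let $\Psi$ be holomorphic with $|\Psi|\le1$ on $\prod\Omega_i$, and let $|\Psi|\le\varepsilon\le1$ on a subset of $\prod I_i$ of measure at least $\tau$. Then $|\Psi|\le\varepsilon^\theta$ on $\prod\Gamma_i$. For $l=1$ one can take $\theta=c/\log(1/\tau)$.*

**Proof.** Let $l=1$. Shrink $\Omega_1$ to a relatively compact smooth domain that still contains $I_1\cup\Gamma_1$, and let $g$ be its Green function. Put $E=\{t\in I_1:|\Psi(t)|\le\varepsilon\}$ and

$$u(\zeta)=|E|^{-1}\int_Eg(\zeta,t)\,dt.$$

The function $u$ is continuous, harmonic off $E$ and zero on $\partial\Omega_1$. Also $u\ge c$ on $\Gamma_1$. Since $g(\zeta,t)\le\log(C/|\zeta-t|)$, we have $\max u\le C\log(1/\tau)$. The maximum principle on $\Omega_1\setminus E$ gives

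$$\log|\Psi|\le\frac{u}{\max u}\log\varepsilon.$$

The same inequality holds on $E$, and the claim follows.

For $l>1$ we use induction. By Fubini's theorem, the values $t_1$ over which the given set has a section of measure at least $c\tau$ form a set of measure at least $c\tau$. For these $t_1$ apply the case $l-1$. Then fix a point of $\prod_{i\ge2}\Gamma_i$ and apply the case $l=1$ in the first variable. ∎

Near each $x\in\mathcal M$, the manifold is a graph over its tangent space. This gives charts $\chi_x$ that are holomorphic on a fixed ball of $\mathbb C^q$, with uniformly bounded derivatives. They satisfy $\chi_x(0)=x$, and $D\chi_x(0)$ is an isometry.

**Lemma 4.4.** *For $r\le r_0$ and $j\ge1$ there is a space $V$ of bounded Borel functions on $\mathcal M$ with $\dim V\le C(j/r)^q$, and a linear map $G\mapsto v_G\in V$, such that*

$$\sup_{\mathcal M}|G-v_G|\le2^{1-j}\|G\|_r$$

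*for every bounded holomorphic $G$ on $U_r$.*

**Proof.** Each $G\circ\chi_x$ is holomorphic and bounded by $\|G\|_r$ on $|v|<cr$. On $|v|\le cr/2$, its Taylor polynomial of degree less than $j$ has error at most $2^{1-j}\|G\|_r$. Partition $\mathcal M$ into at most $Cr^{-q}$ Borel sets, each inside the image of one of these smaller balls. Use the Taylor polynomial on each set. ∎

For a map $F$ let

$$\mathcal S_F=\Big\{\frac{F(x)-F(x')}{|x-x'|}:\ x\ne x'\in\mathcal M\Big\}.$$

**Lemma 4.5.** *Let $F$ form an AES$(K,r)$. The following hold with constants depending only on $\mathcal M$ and $K$, and in (iii) also on $a$.*

*(i) The sets $\mathcal S_F$ and $\mathcal T_F=\operatorname{Re}F(U_r)\cup\operatorname{Im}F(U_r)$ have $\tau$-nets with at most $(C/\tau)^C$ points, for $0<\tau\le1$.*

*(ii) There is a $J\times N'$ matrix $A$ with orthonormal rows and $J\le C$ such that $\ell=AF$ satisfies $|\ell(x)-\ell(x')|\ge|x-x'|/(2K)$ on $\mathcal M$.*

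*(iii) For $a>0$ and a standard Gaussian vector $w$, we have $P(\|w\cdot F\|_r\le a)\ge c$.*

**Proof.** (i) The maps $F$ and $DF$ are $C$-Lipschitz on the bounded set $U_r$. This settles $\mathcal T_F$. On the pairs with $|x-x'|\ge\tau$, the quotient that defines $\mathcal S_F$ is a $C/\tau$-Lipschitz function of $(x,x')$. For the other pairs, integrate $DF$ along a path of length at most $C|x-x'|$. The quotient then lies within $C\tau$ of the set $\{DF(x)e:x\in\mathcal M,\ |e|=1\}$, which is a Lipschitz image of a fixed bounded set.

(ii) Let the rows of $A$ be an orthonormal basis for the span of a $1/(2K)$-net of $\mathcal S_F$. For $v\in\mathcal S_F$ we have $|Av|\ge|v|-1/(2K)\ge1/(2K)$.

(iii) Write $w=w'+w''$, where $w'$ is the projection of $w$ onto the span of a $\tau$-net of $\mathcal T_F$. The projection of $\mathcal T_F$ onto the orthogonal complement has radius at most $\tau$. By (i) and Dudley's inequality (see [23]),

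$$E\|w''\cdot F\|_r\le C\tau\sqrt{\log(2/\tau)}.$$

Fix $\tau$ so that this is at most $a/4$. Then $\|w''\cdot F\|_r\le a/2$ with probability at least $1/2$. The vector $w'$ is independent of $w''$ and has bounded dimension, so $P(|w'|\le a/(2K))\ge c$. ∎

**Lemma 4.6.** *Let $F$ and $\ell$ be as in Lemma 4.5. For every bounded holomorphic $G$ on $U_r$ and every $j\ge1$ there is $\widetilde G\in C^\infty(\mathbb R^J)$, supported in $|y|\le K+1$, such that $\widetilde G\circ\ell=G$ on $\mathcal M$ and*

$$|\partial^\alpha\widetilde G|\le C(Cj/r)^{|\alpha|}\|G\|_r,\qquad|\alpha|\le j.$$

**Proof.** Fix $x\in\mathcal M$. By Lemma 4.5(ii), the matrix $D(\ell\circ\chi_x)(0)$ has a left inverse $\Pi$ of norm at most $2K$. Consider the map

$$v\mapsto\Pi\big(\ell(\chi_x(v))-\ell(x)\big).$$

Its derivative at $0$ is the identity, and its second derivatives are bounded. On a complex ball $|v|<c_1r$ its derivative is therefore within $1/2$ of the identity. So it is injective there, and its image contains the ball of radius $c_1r/2$.

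Inverting it, we get a holomorphic map $\Theta_x$ from the ball $\{y\in\mathbb C^J:|y-\ell(x)|<c_2r\}$ into $U_r$. If $x'\in\mathcal M$ and $\ell(x')$ lies in this ball, then $|x'-x|\le2Kc_2r$. For small $c_2$ the point $x'$ thus lies in the chart, and $\Theta_x(\ell(x'))=x'$. On the ball of half the radius, Cauchy's estimates give

$$|\partial^\alpha(G\circ\Theta_x)|\le(Cj/r)^{|\alpha|}\|G\|_r,\qquad|\alpha|\le j.$$

We glue these functions with Ehrenpreis cutoffs (see [18], Section 1.4). Tile $\mathbb R^J$ by cubes $Q$ of side $c_3r$. Let $\varphi_Q$ be the indicator of $Q$ convolved $j$ times with a smooth mollifier of radius $c_3r/j$. Then $\sum_Q\varphi_Q=1$, the supports have bounded overlap, and $|\partial^\alpha\varphi_Q|\le(Cj/r)^{|\alpha|}$ for $|\alpha|\le j$.

For each $Q$ such that the support of $\varphi_Q$ meets $\ell(\mathcal M)$, choose a point $\ell(x_Q)$ in that support. For small $c_3$, the function $\widetilde G=\sum_Q\varphi_Q\cdot(G\circ\Theta_{x_Q})$, summed over these cubes, has the required properties. ∎

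The last lemma is a ridge version of the leave-one-out bound for truncated least squares in [19].

**Lemma 4.7.** *If $\dim H\le N$ and $\lambda>0$, the estimator (1) satisfies*

$$E_z\|\pi_Mf_{z,\lambda}-f_\rho\|_{L^2(\rho_X)}^2\le\inf_{g\in H}\Big(\|g-f_\rho\|_{L^2(\rho_X)}^2+\frac\lambda2\|g\|_H^2\Big)+\frac{8M^2N}{m+1}.$$

**Proof.** Take $m+1$ samples. Let $\bar f$ minimize $\sum_i(y_i-f(x_i))^2+\frac{m\lambda}2\|f\|_H^2$, and let $f_i$ be the minimizer when the $i$-th term is omitted. The diagonal entries $h_i$ of the hat matrix lie in $[0,1)$, and $\sum_ih_i\le N$. The leave-one-out identity reads

$$y_i-\bar f(x_i)=(1-h_i)(y_i-f_i(x_i)).$$

Truncation does not increase a residual, and a truncated residual is at most $2M$. Hence

$$(y_i-\pi_Mf_i(x_i))^2\le(y_i-\bar f(x_i))^2+8M^2h_i.$$

Sum over $i$, compare $\bar f$ with $g$, and take expectations. This gives

$$(m+1)E\,\mathcal E(\pi_Mf_{z,\lambda})\le(m+1)\mathcal E(g)+\frac{m\lambda}2\|g\|_H^2+8M^2N.$$

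Divide by $m+1$ and subtract $\mathcal E(f_\rho)$. ∎

## 5. Proofs of the Theorems and Propositions

**Proof of Theorem 3.1.** All constants depend only on $\mathcal M,\phi,K$, and $N$ is large. Note that $\log^2N\le rn\le n\le rN^{1/q}$.

Fix $a\in(0,1)$ such that $\phi$ is holomorphic and bounded on the disc $|\zeta|<10a$. For type (A), first choose a pole $\zeta_0$ of $\phi^{(\kappa)}$ and a small circle $\Gamma$ around it that encloses no other pole. Choose a bounded domain $\Omega\supset\Gamma\cup\{0\}$ whose closure contains no pole. Then take $a$ so small that also $[-a,a]\subset\Omega$ and all poles are at distance more than $10a$ from $\Omega$.

Let $A$, $J$ and $\ell=AF$ be given by Lemma 4.5. Put $a'=a/(K\sqrt J)$, so that $\|a'\xi\cdot\ell\|_r\le a\max_i|\xi_i|$.

*Step 1. From the sampled nodes to a complex family of nodes.* By Lemma 4.5(iii) there is a constant $R_0$ such that

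$$\mathcal G=\{w:\|w\cdot F\|_r\le a,\ |Aw|\le R_0\}$$

has Gaussian measure at least $c$. Let $w$ be Gaussian conditioned on $\mathcal G$, and let $(\xi,b)$ be independent of $w$ and uniform on $\mathcal Q=[-1,1]^J\times[-a,a]$. For $t\in T=[1-1/(2N'),1]$ consider the random node

$$\omega_t=(tw+a'A^\top\xi,\ b).$$

It lies in $B=\{(w,b):\|w\cdot F\|_r\le2a,\ |b|\le a\}$. For $w\in\mathcal G$ we have

$$t^{-N'}\exp\Big(\tfrac12|tw+a'A^\top\xi|^2-\tfrac12|w|^2\Big)\le2\exp\Big(a'|\xi|R_0+\tfrac12|a'\xi|^2\Big)\le C.$$

Hence the law of $\omega_t$ has density at most a constant $C_0\ge1$ with respect to the standard Gaussian law. Put $\eta=1/(8C_0)$.

For $\omega\in B$ we have $\|\psi_\omega\|_r\le C$. Apply Lemma 4.4 with $j_0=\lfloor c_0rN^{1/q}\rfloor$. Choose $c_0\le1$ so small that $\dim V\le c_\eta N$. Then Lemma 4.1 applies with $\varepsilon=C2^{-j_0}$, and

$$2^{-N^{1/q}}\le\varepsilon\le\exp(-crN^{1/q}).\tag{6}$$

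From now on we work on the event of Lemma 4.1, and $\nu$ is an arbitrary $\varepsilon$-annihilator. By (5),

$$P\big(|\nu(\psi_{\omega_t})|>3\varepsilon\big)\le\tfrac14\qquad\text{for each }t\in T.\tag{7}$$

For $w\in\mathcal G$ put $h=w\cdot F$ and

$$\Phi(t,\xi,b)=\int\phi(th+a'\xi\cdot\ell+b)\,d\nu.$$

This function is holomorphic and bounded by $C$ for $|t|<3$, $|\xi_i|<3$, $|b|<3a$. Call $t$ *good* if $|\Phi(t,\cdot,\cdot)|\le3\varepsilon$ on at least half of $\mathcal Q$. By Lemma 4.3, a good $t$ satisfies

$$|\Phi(t,\xi,b)|\le C\varepsilon^\theta\qquad\text{for complex }|\xi_i|\le2,\ |b|\le2a.\tag{8}$$

For type (A), we use (7) to choose $w\in\mathcal G$ for which $t=1$ is good. For type (B), we average (7) over $T$. We can then choose $w\in\mathcal G$ for which the good $t$ fill at least half of $T$.

*Step 2. From neurons to exponentials.* We show that, with $k=c_1n$ and $c_1$ small,

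$$\Big|\int e^{i\zeta\cdot\ell}\,d\nu\Big|\le Ce^{-k}\qquad(\zeta\in\mathbb R^J,\ |\zeta|\le k).\tag{9}$$

*Type (A).* Fix $\xi\in[-1,1]^J$ and put $g=h+a'\xi\cdot\ell$, so that $|g|\le2a$ on $\mathcal M$. The function

$$\Psi(b)=\int\phi^{(\kappa)}(g+b)\,d\nu$$

is holomorphic and bounded by $C$ on $\Omega$. By (8) and Cauchy's estimate, $|\Psi|\le C\varepsilon^\theta$ on $[-a,a]$. By Lemma 4.3 the same bound holds on $\Gamma$, with a smaller $\theta$.

For each $x\in\mathcal M$, the function $b\mapsto\phi^{(\kappa)}(g(x)+b)$ has exactly one pole inside $\Gamma$, at $\zeta_0-g(x)$. For $u\in\mathbb C$, the residue of $\phi^{(\kappa)}(\zeta)e^{-u\zeta}$ at $\zeta_0$ equals $Q(u)e^{-u\zeta_0}$, where $Q$ is a fixed nonzero polynomial. The residue theorem therefore gives

$$\frac1{2\pi i}\oint_\Gamma\Psi(b)e^{-ub}\,db=Q(u)e^{-u\zeta_0}\int e^{ug}\,d\nu.$$

Choose $R_1\ge1$ such that $|Q(u)|\ge c$ for $|u|\ge R_1$. For these $u$ we get $|\nu(e^{ug})|\le Ce^{C|u|}\varepsilon^\theta$. Cauchy's estimate on the circle $|u|=j+R_1$ yields

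$$|\nu(g^j)|\le C^{j+1}\varepsilon^\theta,\qquad j\ge0.$$

It remains to remove $h$. Take $\xi=\tau v$, where $v\in\mathbb R^J$ is a unit vector and $\tau\in[-1,1]$. Then $\nu(g^j)$ is a polynomial in $\tau$ of degree at most $j$. Its coefficient of $\tau^j$ is $\nu((a'v\cdot\ell)^j)$. By Chebyshev's extremal property, this coefficient is at most $2^j$ times the maximum of the polynomial on $[-1,1]$. Thus

$$|\nu((v\cdot\ell)^j)|\le C^{j+1}\varepsilon^\theta.$$

Summing the exponential series, we find $|\nu(e^{i\zeta\cdot\ell})|\le Ce^{C|\zeta|}\varepsilon^\theta$. Together with (6), this proves (9).

*Type (B).* The good values of $t$ have measure at least $1/(4N')$. Apply Lemma 4.3 to (8) in the variable $t$. For $|\xi_i|\le2$ and $|b|\le2a$ we obtain

$$|\Phi(0,\xi,b)|\le C\varepsilon^{c/\log(4N')}\le Ce^{-cn\log N}=:\Delta_0.$$

For a unit vector $v$, the $j$-th derivative of $\tau\mapsto\Phi(0,\tau v,b)$ at $0$ is $\phi^{(j)}(b)\,\nu((a'v\cdot\ell)^j)$. Choose $b\in[-a,a]$ by (B). Cauchy's estimate gives

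$$|\nu((v\cdot\ell)^j)|\le j!\,C^{j+1}\Delta_0.$$

Expand the exponential up to order $j_1=\lceil e^2Kk\rceil$. Since $|\ell|\le K$ and $k\le N$, for $|\zeta|\le k$ we get

$$|\nu(e^{i\zeta\cdot\ell})|\le\Delta_0\sum_{j<j_1}C^{j+1}k^j+\frac{(Kk)^{j_1}}{j_1!}\le\Delta_0e^{Ck\log N}+e^{-k}.$$

For small $c_1$ this proves (9).

*Step 3. Proof of (a).* Let $\|G\|_r=1$, and take $\widetilde G$ from Lemma 4.6. Integration by parts bounds its Fourier transform by

$$C\min\Big\{1,\Big(\frac{C_2j}{r|\zeta|}\Big)^j\Big\}.$$

Choose $j=\lfloor rk/(eC_2)\rfloor$, which exceeds $J$ for large $N$. Insert the Fourier inversion formula into $\nu(G)=\nu(\widetilde G\circ\ell)$. Use (9) for $|\zeta|\le k$ and $\|\nu\|\le1$ for $|\zeta|>k$. This gives

$$|\nu(G)|\le Ck^Je^{-k}+Ce^{-j}\int_{|\zeta|>k}\Big(\frac k{|\zeta|}\Big)^jd\zeta\le Ck^J(e^{-k}+e^{-j}).$$

Since $k\le N$ and $rn\ge\log^2N$, the right side is at most $\frac12e^{-crn}$. This holds for every $\varepsilon$-annihilator, so Lemma 4.2 and (6) give (a). The event that we used does not depend on $G$.

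*Step 4. Proof of (b) and (c).* Extend $f\in C^s(\mathcal M)$ to a periodic function on $\mathbb R^{d_0}$, with a fixed large period and comparable norm. By Jackson's theorem there is a real trigonometric polynomial $P$ of degree at most $c_2n$ with

$$\|f-P\|_\infty\le C_sn^{-s}\|f\|_{C^s},\qquad\|P\|_r\le C_se^{Cc_2rn}\|f\|_{C^s}.$$

For small $c_2$, statement (a) gives $D_N(P)\le C_se^{-crn/2}\|f\|_{C^s}$. This is at most $C_sn^{-s}\|f\|_{C^s}$, because $rn\ge\log^2N$ and $n\le N$. This proves (b).

Now let $\mathcal M=S^q$, and let $P$ be a spherical polynomial of degree at most $l$. Every $\zeta\in\mathbb C^{q+1}$ with $\zeta\cdot\zeta=1$ has the form $x\cosh t+ix'\sinh t$ with orthonormal real $x,x'$. On the great circle through $x$ and $x'$, the function $P$ is a trigonometric polynomial. Therefore $|P(\zeta)|\le e^{l|\operatorname{Im}\zeta|}\|P\|_\infty$. By this and the Nikolskii inequality (see [24]), the extension $G(\zeta)=P(\zeta/\sqrt{\zeta\cdot\zeta})$ satisfies

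$$\|G\|_r\le Cl^qe^{Crl}\|P\|_p.$$

Take $l=\lfloor c_2n\rfloor$ and let $P$ be a best approximation to $f$, so that $\|P\|_p\le2\|f\|_p$. Then (a) gives (c), with a smaller $c$. ∎

**Proof of Theorem 3.2.** There are a cube $B=[-R_2,R_2]^{N'+1}$ with $R_2\ge1$, a set $E\subset B$ of positive measure, and $\tau>0$, such that the law of the nodes dominates $\tau$ times Lebesgue measure on $E$.

In case (i), use Proposition 2.1 and decrease $r$, so that $F$ forms an AES$(K,r)$ and $\|\psi_\omega\|_r\le C$ for all $\omega\in B$. Decreasing $r$ changes only the constants in the assertion. In case (ii), the bound $\|\psi_\omega\|_r\le C$ holds for small $r$ when $F$ is replaced by any one of its finitely many analytic pieces. We then apply Lemma 4.4 on each piece.

In both cases Lemma 4.1 applies with $\eta=\tau|E|/4$ and with $\varepsilon$ as in (6). Let $\nu$ be an $\varepsilon$-annihilator. The function $\omega\mapsto\nu(\psi_\omega)$ is at most $3\varepsilon$ in modulus on a subset of $B$ of measure at least $|E|/2$. It is holomorphic and bounded on a fixed product neighborhood of $B$. By Lemma 4.3, it is at most $C\varepsilon^\theta$ in modulus on all of $B$.

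In case (i), take $A$ from Lemma 4.5. In case (ii), take $A=I$ and $K=\max(1,\sup|F|)$. The nodes $(a'A^\top\xi,b)$ with $(\xi,b)\in\mathcal Q$ lie in $B$. So Lemma 4.3 gives (8) with $h=0$, for every $t$. Step 2 uses only (6), (8) and the bound $|\ell|\le K$ on $\mathcal M$. Hence (9) holds.

In case (i), Steps 3 and 4 complete the proof. In case (ii), approximate $g$ on the ball $|y|\le K$ within $C_sk^{-s}\|g\|_{C^s}$ by a real trigonometric polynomial $P$ with frequencies $|\zeta|\le k$. The moduli of its coefficients sum to at most $C_sk^{N'}\|g\|_{C^s}$. By (9) and Lemma 4.2,

$$D_N(P\circ F)\le C_sk^{N'}e^{-k}\|g\|_{C^s}.$$

This proves (ii). ∎

**Proof of Theorem 3.3.** Let $V$ be the space of spherical polynomials of degree at most $c_0n$, so that $\dim V\le Cc_0^{d-1}N$ for large $N$. Since $|Z_l|\le C(l+1)^{d-2}$, truncating the expansion of $\phi$ approximates every $\phi(w\cdot x)$ from $V$ within $\varepsilon=e^{-c\beta(n)}$.

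Choose $\eta$ as in the preceding proof, and then choose $c_0$ small. Apply Lemma 4.1 with $B=S^{d-1}$. For every $\varepsilon$-annihilator $\nu$, the function

$$\Psi(w)=\int\phi(w\cdot x)\,d\nu(x)$$

is at most $3\varepsilon$ in modulus on a subset of the sphere of measure at least $c$.

The $a_l$ decay exponentially, so $\phi$ is analytic on $[-1,1]$ by Bernstein's theorem. Spherical coordinates define an entire map that takes $[0,2\pi]^{d-1}$ onto $S^{d-1}$. This map is Lipschitz on the cube, so the preimage of the above subset has measure at least $c$. Lemma 4.3 gives $\|\Psi\|_\infty\le C\varepsilon^\theta$.

Let $P=\sum_{l\le k}P_l$ be a spherical polynomial, with $k=\lfloor c_1n\rfloor$. By the Funk–Hecke formula,

$$|\nu(P)|=\Big|\int\Psi\sum_{l\le k}a_l^{-1}P_l\,d\sigma\Big|\le Ce^{C_1\beta(k)}\varepsilon^\theta\|P\|_2.$$

For large $n$ we have $\beta(k)\le2c_1\beta(n)$. So for small $c_1$ the right side is at most $e^{-cn}\|P\|_2$. Take $P$ to be a best approximation to $f$, and apply Lemma 4.2 and the Nikolskii inequality. ∎

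**Proof of Proposition 2.1.** Compose the embedding with the nearest-point projection onto $\mathcal M$, which is real analytic near $\mathcal M$. The result extends holomorphically to some $U_r$. The bounds in Definition 2.1 follow by compactness, after decreasing $r$.

Suppose that $F_{k-1}$ is an embedding and that $N_k\ge2q+1$. By Whitney's projection argument (see [20]), almost every linear map into $\mathbb R^{N_k}$ is an embedding on the compact $q$-dimensional manifold $F_{k-1}(\mathcal M)$. Adding the biases and applying $\phi$ coordinatewise is a diffeomorphism onto an open set. The claim follows by induction on $k$. ∎

**Proof of Proposition 2.2.** We show by induction on $k$ that, with confidence $1-k\delta/L$, the map $F_k$ forms an AES$(K_k',\varrho_k)$ with $\varrho_k\ge c_k/\sqrt{\log W}$. We show also that all its derivatives of order at most $L+2-k$ are bounded by $K_k'$ on $U_{\varrho_k}$. For $k=0$ this holds with $\varrho_0=r_1/2$, by Cauchy's estimates.

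Condition on the first $k-1$ layers, and suppose that the claim holds for them. Put $g_i=w_{k,i}\cdot F_{k-1}+b_{k,i}$ and

$$Y_i=1+\max_{|\alpha|\le L+2-k}\|\partial^\alpha g_i\|_{\varrho_{k-1}}.$$

*Upper bounds.* The derivatives of $F_{k-1}$ that occur here are bounded and Lipschitz on a bounded subset of $\mathbb C^{d_0}$. Dudley's inequality and Gaussian concentration (see [23]) give $P(Y_i>C+t)\le Ce^{-ct^2}$. By a union bound and Markov's inequality, with confidence $1-\delta/(2L)$,

$$\max_iY_i\le C\sqrt{\log W},\qquad\frac1{N_k}\sum_iY_i^{2L+4}\le C.$$

Take $\varrho_k=\min(\varrho_{k-1},c/\sqrt{\log W})$. Each $g_i$ is real on $\mathcal M$, so $|\operatorname{Im}g_i|\le C\varrho_kY_i$ on $U_{\varrho_k}$. For small $c$, this is less than half the distance from $\mathbb R$ to the boundary of the strip. In that narrower strip, $\phi$ grows at most linearly and each of its derivatives is bounded. The chain rule gives $|\partial^\alpha\phi(g_i)|\le CY_i^{L+2}$ for $|\alpha|\le L+2-k$. The required bounds on $F_k$ follow.

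*Lower bound.* Fix an interval $I$ on which $|\phi'|\ge c$. By Lemma 4.5(iii) and the independence of the bias,

$$P(g_i(\mathcal M)\subset I)\ge p_0>0.$$

Every $v\in\mathcal S=\mathcal S_{F_{k-1}}$ has $|v|\ge1/K'_{k-1}$. Hence there is $c_1>0$ with $P(|w_{k,i}\cdot v|<2c_1)\le p_0/4$. By Lemma 4.5(i), Dudley's inequality and Markov's inequality, there is $\tau>0$ such that for every $v\in\mathcal S$,

$$P\Big(\sup_{v'\in\mathcal S,\ |v'-v|\le\tau}|w_{k,i}\cdot(v'-v)|>c_1\Big)\le\frac{p_0}4.$$

Fix a $\tau$-net in $\mathcal S$ with at most $C$ points, and let $v$ be one of them. With probability at least $p_0/2$, the $i$-th neuron satisfies both $g_i(\mathcal M)\subset I$ and $|w_{k,i}\cdot v'|\ge c_1$ for all $v'\in\mathcal S$ within $\tau$ of $v$. By Chernoff's inequality, with confidence $1-Ce^{-cN_k}$, every point of the net has at least $p_0N_k/4$ such neurons.

On this event the mean value theorem gives

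$$|F_k(x)-F_k(x')|\ge\tfrac12cc_1\sqrt{p_0}\,|x-x'|\qquad(x,x'\in\mathcal M).$$

Choose $W_0$ so large that $Ce^{-cW_0}\le\delta/(2L)$. This completes the induction. No constant depends on $d$ or on the widths. ∎

**Proof of Theorem 3.4.** Inequality (4) follows from Lemma 4.7, because $\lambda\le e^{-2N^{1/q}}$.

In (i), Theorem 3.2(i) and (4) give

$$R\le C_sN^{-2s/q}\|f_\rho\|_{C^s}^2+\frac{8M^2N}m,$$

and the choice of $N$ balances the two terms. A real analytic $f_\rho$ is bounded and holomorphic on some $U_r$. Then $D_N(f_\rho)^2\le Ce^{-cN^{1/q}}$, which is $O(1/m)$ for the stated $N$.

In (ii), Proposition 2.2 provides an AES$(K,r)$ with $r=c/\sqrt{\log W}$. For large $N$,

$$rn=\frac{c^2N^{1/q}}{\log W}\ge c^2N^{3/(4q)}\ge\log^2N.$$

The last layer is independent of the inner layers, so Theorem 3.1(b) applies conditionally on them. Together with (4) it gives both inequalities. For $W=N$, the stated width balances $N^{-2s/q}\log^sN$ and $N/m$. ∎
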